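# Finite subsystems and calmness moduli of linear semi-infinite systems with a unique solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much stability is lost when a semi-infinite system is replaced by $N$ of its constraints. We consider continuous linear systems in $\mathbb R^n$ with a unique solution, at which the feasible set mapping is calm under perturbations of all the data. For every $N\ge 2n$ we find at most $N$ constraints with the same unique solution whose calmness modulus is at most $\sqrt n+Cn^2/N$ times the original one, simultaneously for all norms on $\mathbb R^n$, with $C$ universal. For the worst norm this order is optimal whenever $N$ is polynomially bounded in $n$. In particular, order $n^{3/2}$ constraints are necessary and sufficient for a factor $O(\sqrt n)$. For a prescribed norm, and $N$ beyond a fixed multiple of $n$, the best factor is identified up to constants when $N$ is proportional to $n$, and for all such $N$ when the norm is absolute. The main tool is a discretization theorem without logarithmic factors: $O(n/\varepsilon)$ constraints force the mean violation of a linear system to be at most $\varepsilon$ times its mean absolute residual.

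**Keywords** Calmness · Semi-infinite programming · Discretization · Quantitative Steinitz theorem · Sparsification

## 1 Introduction

Our object of study is the linear system
$$a_t'x\le b_t,\qquad t\in T, \tag{1}$$
together with the problem of minimizing $c'x$ over its solutions. Here $x,c\in\mathbb R^n$, the prime means transposition, $T$ is a compact Hausdorff space and $(a,b)\in C(T,\mathbb R^{n+1})$. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. All the data may be perturbed. As in [9], we measure $(a,b)$ by $\max_{t\in T}\max\{\|a_t\|_*,|b_t|\}$ and $c$ by $\|c\|_*$, and we use the maximum norm on products.

Each $D\subset T$ gives rise to a *feasible set mapping*, a *level set mapping* and an *argmin mapping*:
$$\begin{aligned}
\mathcal F_D(a,b)&:=\{x\in\mathbb R^n\mid a_t'x\le b_t,\ t\in D\},\\
\mathcal L_D(c,\alpha,a,b)&:=\{x\in\mathcal F_D(a,b)\mid c'x\le\alpha\},\\
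\mathcal S_D(c,a,b)&:=\arg\min\{c'x\mid x\in\mathcal F_D(a,b)\}.
\end{aligned}$$
The subscript is dropped when $D=T$, and $\vartheta(c,a,b)$ is the optimal value in that case. The *calmness modulus* $\operatorname{clm}\mathcal M$ of a mapping $\mathcal M$ at a point $(\bar y,\bar x)$ of its graph is the infimum of the constants $\kappa$ such that $d(x,\mathcal M(\bar y))\le\kappa\, d(y,\bar y)$ for all $(y,x)$ in the graph near $(\bar y,\bar x)$. The mapping is *calm* there if this modulus is finite. Moduli are always taken at the nominal data, marked with bars, and the nominal point is omitted from the notation.

Suppose that $\mathcal F(\bar a,\bar b)=\{\bar x\}$. From their description of the boundary of a convex subdifferential, Cánovas, Hantoute, Parra and Toledo [9] obtained an exact formula for $\operatorname{clm}\mathcal F$, and used it to estimate $\operatorname{clm}\mathcal S$. Combined with Steinitz's theorem, their formula shows that $\mathcal F$ is calm exactly when at most $2n$ constraints already single out $\bar x$. Such a subsystem may, however, be far less stable than (1). Since computations are carried out on finite subsystems, we ask how much stability the best $N$ constraints retain. For $N\ge2n$ define
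$$\lambda(N):=\sup\ \inf\left\{\frac{\operatorname{clm}\mathcal F_D}{\operatorname{clm}\mathcal F}\ \middle|\ D\subset T,\ |D|\le N,\ \mathcal F_D(\bar a,\bar b)=\{\bar x\}\right\}, \tag{2}$$
where the supremum runs over all $T$ and all nominal systems with a unique solution $\bar x$ at which $\mathcal F$ is calm. This number depends on the norm. Its supremum over all norms on $\mathbb R^n$ is denoted by $\Lambda(n,N)$.

Our main result is Theorem 5.1. It states that, for $n\ge2$, $N\ge 2n$ and a universal constant $C$,
$$\max\left\{\frac{n^2}{4N},\ \frac{\sqrt n\,\ln n}{8\ln N}\right\}\le\Lambda(n,N)\le\sqrt n+C\,\frac{n^2}{N}, \tag{3}$$
and that a single subsystem achieves the upper bound for all norms at once. Hence $\Lambda(n,N)$ has order $\sqrt n+n^2/N$ for $2n\le N\le n^k$, with $k$ fixed. The worst-case loss is inversely proportional to $N$ up to the threshold $n^{3/2}$, and polynomially many further constraints improve it only by a constant.

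Theorem 5.2 treats a prescribed norm, for $N$ beyond a fixed multiple of $n$. If $N$ is proportional to $n$, then $\lambda(N)$ is equivalent to the absolutely summing constant of the norm. For absolute norms, $\lambda(N)$ is determined up to universal constants for all such $N$. Both theorems rest on the discretization result in Theorem 3.1, which needs neither uniqueness nor calmness.

Finite reductions preserving the optimal value are classical in semi-infinite optimization [5,14], and calmness moduli of semi-infinite programs are studied in [9,10]. In geometric terms, (2) is the quantitative Steinitz problem of Bárány, Katchalski and Pach [2], posed for arbitrary $N$ and an arbitrary norm. For the Euclidean norm, Ivanov and Naszódi [19] proved $\lambda(2n)\le6n^2$; see also [1,18]. Brazitikos [6] obtained a factor $O(n^{3/2})$ with $O(n)$ constraints, and related selection theorems appear in [13,25]. When the active gradients form a centrally symmetric set, Barvinok [3] obtained a factor $O(\sqrt n)$ with $O(n)$ of them, using [4]. By Carathéodory's theorem this gives $O(\sqrt n)$ in general with $O(n^2)$ constraints. To our knowledge, the rate in (3) and the threshold $n^{3/2}$ are new.

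Section 2 collects notation and known facts. Section 3 proves the discretization theorem. Section 4 turns it into a selection theorem for convex hulls and provides a converse. Section 5 contains the results on calmness moduli, including an application to $\mathcal L_D$ and $\mathcal S_D$.

## 2 Preliminaries

We write conv, cone, int and bd for convex hull, conical convex hull, interior and boundary, and $[s]_+:=\max\{s,0\}$. The closed unit ball of $\|\cdot\|_*$ is $B_*$, the associated distance is $d_*$, and $\sigma_Q(x):=\sup_{q\in Q}q'x$. The active index set is $T(\bar x):=\{t\in T\mid\bar a_t'\bar x=\bar b_t\}$.

**Proposition 2.1** ([9, Proposition 4.1]) *If $\mathcal F(\bar a,\bar b)=\{\bar x\}$, then, with $1/0=+\infty$,*
$$\operatorname{clm}\mathcal F=\frac{\|\bar x\|+1}{d_*\big(0_n,\operatorname{bd}\operatorname{conv}\{\bar a_t,\ t\in T(\bar x)\}\big)}.$$

The convex hull in this formula contains $0_n$, because it is the subdifferential of $\max_t(\bar a_t'x-\bar b_t)$ at the minimizer $\bar x$. The formula also applies to $\mathcal F_D$ when $D$ is finite and $\mathcal F_D(\bar a,\bar b)=\{\bar x\}$, since Urysohn's lemma extends any perturbation from $D$ to $T$ with the same norm.

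For a compact set $Q\subset\mathbb R^n$ with $0_n\in\operatorname{int}\operatorname{conv}Q$, put
$$\rho(Q):=d_*(0_n,\operatorname{bd}\operatorname{conv}Q)=\max\{r\ge0\mid rB_*\subset\operatorname{conv}Q\}=\min_{\|x\|=1}\sigma_Q(x).$$
For all other compact sets put $\rho(Q):=0$. Every compact $Q$ is the set of active gradients at $0_n$ of the system $\{q'x\le0,\ q\in Q\}$. Therefore
$$\lambda(N)=\sup_{\rho(Q)>0}\ \inf_{A\subset Q,\ |A|\le N}\frac{\rho(Q)}{\rho(A)}\ \ge 1. \tag{4}$$
By homogeneity, $\rho(A)\ge1/\lambda$ if and only if $\sigma_A(x)\le1$ implies $\|x\|\le\lambda$.

The *absolutely summing constant* $\pi_1$ of the norm is the least number such that
$$\sum_i\|x_i\|\le\pi_1\max_{v\in B_*}\sum_i|v'x_i|$$
for all finite families $(x_i)$. A *symmetric distribution* will mean a finitely supported probability measure invariant under $v\mapsto-v$. We use the following known results.

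**Proposition 2.2**

(i) (Prékopa [23]) *Integrating a log-concave function with respect to some of its variables gives a log-concave function.*

(ii) (Karlin, Proschan and Barlow [20]) *A nonnegative random variable $X$ with a log-concave density satisfies $\mathbb EX^k\le k!\,(\mathbb EX)^k$ for all $k\in\mathbb N$. In particular, $\mathbb E\exp(X/(2\mathbb EX))\le2$.*

(iii) (John; see [26]) *After a linear change of coordinates, any origin-symmetric convex body lies in the Euclidean unit ball and carries a symmetric distribution $\nu$ with $\int(v'x)^2d\nu(v)=\|x\|_2^2/n$ for all $x$.*

(iv) (Pietsch; see [26]) *There is a probability measure $\nu$ on $B_*$ with $\|x\|\le\pi_1\int|v'x|\,d\nu(v)$ for all $x$. By approximation, $\nu$ can be taken to be a symmetric distribution if $\pi_1$ is replaced by any larger number.*

(v) (Reis and Rothvoss [24, Theorem 1], with accuracy $1/2$) *There is a universal $C_1\ge1$ such that any finite family $(u_i)$ in $\mathbb R^k$ admits weights $w_i\ge0$, at most $C_1k$ of them nonzero, with*
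$$\tfrac12\sum_i|u_i'\xi|\le\sum_iw_i|u_i'\xi|\le\tfrac32\sum_i|u_i'\xi|\quad\text{for all }\xi\in\mathbb R^k.$$

Statement (v) is needed only for the lower bound in Theorem 5.2(i). Throughout, $C_0:=10^6$. No attempt is made to optimize constants.

## 3 On the mean violation of linear inequalities

Given $q_1,\dots,q_m\in\mathbb R^n$, we call $J\subset\{1,\dots,m\}$ a *mean $\varepsilon$-net* if
$$q_j'x\le0\ \text{ for all }j\in J\quad\Longrightarrow\quad\sum_{i=1}^m[q_i'x]_+\le\varepsilon\sum_{i=1}^m|q_i'x|.$$

The four propositions below lead to Theorem 3.1, which provides small mean $\varepsilon$-nets. The proof is a barrier argument in the tradition of [4]. The idea of certifying a piecewise linear inequality through the volume of the polyhedron it defines comes from Reis and Rothvoss [24]. Volume does not detect translations, whereas our one-sided inequality requires the polyhedron to contain the origin. We therefore use the entropic barrier of Bubeck and Eldan [7], evaluated at the origin.

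**Proposition 3.1** *Let $W\subset\widetilde W$ be convex sets, and let $\nu$ be a measure on $\widetilde W$ with density proportional to $e^{\theta'y}$. Assume that $\nu(W)=1$, $\int_Wy\,d\nu=0_n$ and $\nu(\widetilde W\setminus W)=\eta\in(0,1/16]$. Then*
$$\int_{\widetilde W}e^{u'y}\,d\nu\ge1+\frac{\eta}{21}\quad\text{for all }u\in\mathbb R^n.$$

*Proof* The left-hand side equals
$$1+\int_W(e^{u'y}-1-u'y)\,d\nu+\int_{\widetilde W\setminus W}e^{u'y}\,d\nu.$$
The function $e^s-1-s$ is nonnegative, and it exceeds $1/21$ for $|s|\ge1/3$. So, if the assertion fails,
$$\nu\{y\in W: |u'y|\ge1/3\}<\eta,\qquad\nu\{y\in\widetilde W\setminus W: u'y>-1\}<\eta/2.$$
Then $g(s):=\nu\{y\in\widetilde W: u'y\le s\}$ satisfies $g(-1)>\eta/2$, $g(1/3)>15/16$ and $g(-1/3)<2\eta$. By Proposition 2.2(i), $g$ is log-concave. Hence
$$4\eta^2>g(-1/3)^2\ge g(-1)\,g(1/3)>15\eta/32,$$
which contradicts $\eta\le1/16$. □

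For the next two propositions, fix distinct Euclidean unit vectors $x_1,\dots,x_M$ spanning $\mathbb R^n$. For $z\in(0,\infty)^M$ define
$$W(z):=\{y\mid x_k'y\le z_k,\ k=1,\dots,M\},\qquad V(\theta,z):=\int_{W(z)}e^{\theta'y}dy,$$
$$G(z):=\inf_{\theta\in\mathbb R^n}\ln V(\theta,z).$$
Let $W_k(z):=\{y\in W(z)\mid x_k'y=z_k\}$. Integrals over $W_k(z)$ refer to $(n-1)$-dimensional measure.

**Proposition 3.2**

(i) *The infimum defining $G(z)$ is attained at a unique point $\theta(z)$, and $\int_{W(z)}y\,e^{\theta(z)'y}dy=0_n$.*

(ii) *The function $G$ is concave and differentiable, $\nabla G(z)'z=n$, and*
$$\partial_kG(z)=\frac1{V(\theta(z),z)}\int_{W_k(z)}e^{\theta(z)'y}\ \ge0. \tag{5}$$

(iii) *If $z$ stays bounded and $\min_kz_k\to0$, then $G(z)\to-\infty$.*

*Proof* Let $Z:=\operatorname{cone}\{x_1,\dots,x_M\}$. If $\theta\notin\operatorname{int}Z$, then $W(z)$ has a nonzero recession direction $y$ with $\theta'y\ge0$, so $V(\theta,z)=+\infty$. If $\theta\in\operatorname{int}Z$, then $\sigma_{W(z)}$ is bounded near $\theta$. Thus $e^{\theta'y}$ decays exponentially on $W(z)$, locally uniformly in $(\theta,z)$.

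(i) The function $V(\cdot,z)$ is lower semicontinuous by Fatou's lemma, and it is smooth and strictly convex on $\operatorname{int}Z$. It is coercive because $0_n\in\operatorname{int}W(z)$. Hence it has a unique minimizer, at which its gradient vanishes.

(ii) Each $\ln V(\theta,\cdot)$ with $\theta\in\operatorname{int}Z$ is concave by Proposition 2.2(i), and so is their infimum $G$.

The hyperplanes $\{x_k'y=z_k\}$ are pairwise distinct. Fubini's theorem and dominated convergence then show that $\partial V/\partial z_k=\int_{W_k(z)}e^{\theta'y}$, and that this derivative and $V$ are jointly continuous for $\theta\in\operatorname{int}Z$. By convexity and uniqueness of the minimizer, $\theta(\cdot)$ is continuous. The inequalities
$$V(\theta(\tilde z),\tilde z)-V(\theta(\tilde z),z)\le e^{G(\tilde z)}-e^{G(z)}\le V(\theta(z),\tilde z)-V(\theta(z),z)$$
now give differentiability and (5). A change of variables gives $G(sz)=G(z)+n\ln s$ for $s>0$, whence $\nabla G(z)'z=n$.

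(iii) Fix $\theta_0\in\operatorname{int}Z$. If $z\le\hat z$, the choice $\theta=\theta_0+x_k/z_k$ yields
$$e^{G(z)}\le\int_{W(\hat z)}e^{\theta_0'y}\,e^{x_k'y/z_k}\,\mathbf 1_{\{x_k'y\le z_k\}}\,dy.$$
The right-hand side tends to zero with $z_k$, by dominated convergence. □

**Proposition 3.3** *Let $z\in(0,\infty)^M$, $q\in\mathbb R^n$ and $\varepsilon\in(0,1/2]$. Put*
$$p:=([q'x_k]_+)_{k=1}^M,\qquad\alpha:=\nabla G(z)'p,\qquad\beta:=\sum_k\partial_kG(z)\,|q'x_k|.$$
*If $\alpha>\varepsilon\beta/2$, then $s:=\varepsilon/(8\alpha)$ satisfies $G(z+sp)\ge G(z)+\varepsilon/337$.*

*Proof* Write $W:=W(z)$ and $\theta:=\theta(z)$, and let $\nu$ have density $e^{\theta'y}/V(\theta,z)$. Adding $(\tau q'x_k)_k$ to $z$ translates $W$ by $\tau q$, and so multiplies $V(\theta,z)$ by $e^{\tau\theta'q}$. Differentiation at $\tau=0$ gives
$$\theta'q=\sum_k\partial_kG(z)\,q'x_k\ge-\beta.$$

For $0\le\tau\le s$, the convex set $W^\tau:=W+[0,\tau]q$ is contained in $W(z+sp)$. Up to null sets, $W^\tau\setminus W$ is the disjoint union of the prisms $W_k(z)+(0,\tau]q$ with $q'x_k>0$. By (5),
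$$\nu(W^\tau\setminus W)=\alpha\int_0^\tau e^{r\theta'q}dr.$$
Since $s\beta<1/4$, the value at $\tau=s$ is at least $\alpha se^{-1/4}>\varepsilon/16$. Choose $\tau\le s$ for which it equals $\varepsilon/16$. Propositions 3.1 and 3.2(i), with $\widetilde W=W^\tau$, give
$$V(\theta+u,z+sp)\ge(1+\varepsilon/336)\,V(\theta,z)\quad\text{for all }u\in\mathbb R^n.$$
Finally, $\ln(1+\varepsilon/336)\ge\varepsilon/337$. □

**Proposition 3.4** *Let $\varepsilon\in(0,1/2]$. Every mean $2\varepsilon$-net $J$ of $q_1,\dots,q_m\in\mathbb R^n$ can be extended to a mean $\varepsilon$-net by adding at most $2\cdot10^5\,n/\varepsilon$ indices.*

*Proof* Passing to their span, we may assume that the $q_i$ span the space. Let
$$Z:=\{x\mid q_j'x\le0,\ j\in J\}.$$
There is nothing to prove if $Z=\{0_n\}$. Otherwise, we replace the space by the span of $Z$ and the $q_i$ by their orthogonal projections onto it. So we may also assume that $Z$ spans $\mathbb R^n$.

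The hyperplanes $\{q_i'x=0\}$, $q_i\ne0_n$, cut $Z$ into finitely many pointed polyhedral cones. Let $x_1,\dots,x_M$ be the distinct unit generators of their extreme rays, and let $G$ be the associated function. Define the following vectors of $\mathbb R^M$:
$$p_i:=([q_i'x_k]_+)_k,\qquad r_i:=(|q_i'x_k|)_k,\qquad p:=\sum_ip_i,\qquad r:=\sum_ir_i.$$
Coordinatewise, $r>0$, and $p\le2\varepsilon r$ by hypothesis. Set
$$\gamma_i:=\nabla G(\varepsilon r)'p_i+n/m.$$
By Proposition 3.2(ii),
$$\sum_i\gamma_i\le2\nabla G(\varepsilon r)'(\varepsilon r)+n=3n. \tag{6}$$

For $w\in\mathbb R^m_+$ and $\delta\in[0,1]$ let
$$z(w,\delta):=\frac{1+\delta}2\,\varepsilon r+\sum_iw_ip_i-\delta p.$$
On the set where $z(w,\delta)>0$, consider
$$\Phi(w,\delta):=G(z(w,\delta))-\sum_i\gamma_iw_i-\frac{\varepsilon}{600}|\operatorname{supp}w|+301\,n\delta.$$
We have $\Phi(0_m,0)=G(\varepsilon r)-n\ln2$. Since $G$ is concave and nondecreasing, and $z(w,\delta)\le\varepsilon r+\sum_iw_ip_i$,
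$$\Phi(w,\delta)\le G(\varepsilon r)-\frac nm\sum_iw_i-\frac\varepsilon{600}|\operatorname{supp}w|+301\,n. \tag{7}$$
The function $\Phi$ is upper semicontinuous. By (7) and Proposition 3.2(iii), the set $\{\Phi\ge\Phi(0_m,0)\}$ is compact. So $\Phi$ has a maximizer $(w,\delta)$, and (7) gives
$$|\operatorname{supp}w|\le600\cdot302\,n/\varepsilon<2\cdot10^5\,n/\varepsilon.$$

We claim that $\delta=1$. Suppose that $\delta<1$, and put $z:=z(w,\delta)$, $\alpha_i:=\nabla G(z)'p_i$ and $\beta_i:=\nabla G(z)'r_i$. The right derivative of $\Phi$ with respect to $\delta$ is nonpositive. Together with (6), this gives
$$\sum_i\Big(\alpha_i-\frac\varepsilon2\beta_i\Big)\ge301\,n>100\sum_i\gamma_i.$$
Hence $\alpha_i>\varepsilon\beta_i/2+100\gamma_i$ for some $i$. Increase this $w_i$ by $\varepsilon/(8\alpha_i)$. By Proposition 3.3, $\Phi$ increases by at least
$$\frac\varepsilon{337}-\frac\varepsilon{800}-\frac\varepsilon{600}>0,$$
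a contradiction.

Thus $z(w,1)>0$, and so the inequality
$$\sum_i[q_i'x]_+\le\varepsilon\sum_i|q_i'x|+\sum_iw_i[q_i'x]_+$$
holds at every $x_k$. Both sides are linear on each cone of the subdivision, so it holds throughout $Z$. Therefore $J\cup\operatorname{supp}w$ is a mean $\varepsilon$-net. □

**Theorem 3.1** *For every $\varepsilon\in(0,1]$, every finite family in $\mathbb R^n$ has a mean $\varepsilon$-net with at most $C_0\,n/\varepsilon$ elements.*

*Proof* The empty set is a mean $1$-net. Choose $l\ge0$ with $2^{-l}\le\varepsilon<2^{1-l}$, and apply Proposition 3.4 with the parameters $2^{-1},\dots,2^{-l}$ in turn. The total number of indices is at most $2\cdot10^5\,n\,2^{l+1}<C_0\,n/\varepsilon$. □

The semi-infinite version follows by approximation.

**Corollary 3.1** *Let $(a,b)\in C(T,\mathbb R^{n+1})$, let $\mu$ be a Borel probability measure on $T$, and let $\varepsilon\in(0,1]$. There is $D\subset T$ with $|D|\le2C_0(n+1)/\varepsilon$ such that*
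$$\int_T[a_t'x-b_t]_+\,d\mu\le\varepsilon\int_T|a_t'x-b_t|\,d\mu\quad\text{for all }x\in\mathcal F_D(a,b).$$

*Proof* Let $\nu$ be the image of $\mu$ under $t\mapsto(a_t,-b_t)$. Its support is a compact set of vectors of this form. The functions $p(\xi):=\int[q'\xi]_+d\nu(q)$ and $r(\xi):=\int|q'\xi|\,d\nu(q)$ depend only on the projection of $\xi$ onto the span of the support, where $r$ is a norm.

Take a sufficiently fine finite partition of the support, and move the mass of each cell to one of its points. This changes $p$ and $r$ by at most $\varepsilon r/4$. Apply Theorem 3.1, with $\varepsilon/2$, to these points multiplied by their masses, and let $D$ index the selected points. For $x\in\mathcal F_D(a,b)$ we obtain, at $\xi=(x,1)$,
$$p\le\frac\varepsilon4r+\frac\varepsilon2\Big(1+\frac\varepsilon4\Big)r\le\varepsilon r.\qquad\square$$

*Remark 3.1* Ordinary $\varepsilon$-nets [17] count the violated constraints. For half-spaces in dimension $n\ge4$ they may need order $(n/\varepsilon)\ln(1/\varepsilon)$ elements [21]. The two-sided sparsifiers of [24] use $O(n/\varepsilon^2)$ terms. For directed cuts, bounds linear in an asymmetry parameter are known up to logarithmic factors [11]. The exactly linear dependence on $1/\varepsilon$ in Theorem 3.1 is what produces the term $n^2/N$ in (3).

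## 4 On convex hulls of few points

Up to Remark 4.1, $Q\subset\mathbb R^n$ is compact, $K:=\operatorname{conv}Q$ and $0_n\in\operatorname{int}K$. We seek few points of $Q$ whose convex hull contains a large multiple of $K\cap(-K)$.

The first proposition covers the values of $N$ too small for Theorem 3.1. It follows the pattern of [1,18,19], where $n$ points of maximal determinant are completed by Carathéodory's theorem. We weight the determinant by the characteristic function of a cone (see [16]).

**Proposition 4.1** *There is $A\subset Q$ with $|A|\le2n$ and $K\cap(-K)\subset(16n+8)\operatorname{conv}A$.*

*Proof* Let $Z:=\{(\tau,x)\in\mathbb R^{n+1}\mid\sigma_Q(x)\le\tau\}$. For $v\in K$, the linear form $s_v(\tau,x):=\tau-v'x$ is nonnegative on this cone. For a linear form $\ell$, put $\varphi(\ell):=\int_Ze^{-\ell}$. This function is lower semicontinuous. It is finite exactly on the open set of forms that are positive on $Z\setminus\{0_{n+1}\}$, and it is smooth there. The form $\tau$ belongs to that set.

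For $q_1,\dots,q_n\in Q$ and $w_1,\dots,w_n\ge0$ define
$$\ell:=\tau-\sum_iw_is_{q_i},\qquad\Psi:=\frac{|\det(w_1q_1,\dots,w_nq_n)|}{\varphi(\ell)}.$$
Evaluating $\ell$ at $(1,0_n)$ shows that $\Psi$ vanishes unless $\sum_iw_i<1$. Moreover, $\Psi$ is upper semicontinuous and somewhere positive. Fix a maximizer, and let $\mathbb E$ denote expectation for the density $e^{-\ell}/\varphi(\ell)$ on $Z$.

Since $\varphi$ is homogeneous of degree $-(n+1)$, we have $\mathbb E\ell=n+1$. Stationarity of $\Psi$ under a common scaling of the $w_i$ gives $\mathbb E\sum_iw_is_{q_i}=n$. Hence $\mathbb E\tau=2n+1$.

Let $\zeta_i(v)$ be the coordinates of $v$ in the basis $(w_iq_i)$. Given $q\in Q$, replace $(q_i,w_i)$ by $(q,w)$, where $w:=1/(2\mathbb Es_q)$. The numerator of $\Psi$ is multiplied by $w|\zeta_i(q)|$. The new form is at least $\ell-ws_q$ on $Z$, so the denominator is multiplied by at most $\mathbb Ee^{ws_q}\le2$, by Proposition 2.2(i) and (ii). Maximality gives
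$$|\zeta_i(q)|\le4\,\mathbb Es_q.$$
This inequality extends to $K$ by convexity. Averaging it at $v$ and $-v$, we obtain
$$|\zeta_i(v)|\le4\,\mathbb E\tau=8n+4\quad\text{for all }v\in K\cap(-K). \tag{8}$$

Put $\omega:=\sum_iw_i$. Since $\ell(\sigma_Q(x),x)\ge0$ for all $x$, the point $y:=-(1-\omega)^{-1}\sum_iw_iq_i$ belongs to $K$. It lies on a segment from $0_n$ to a boundary point of $K$, and that boundary point is a convex combination of at most $n$ points of $Q$. Let $A$ consist of these points and $q_1,\dots,q_n$. For any $x$, with $h:=[\sigma_A(x)]_+$,
$$\sum_iw_i|q_i'x|=2\sum_iw_i[q_i'x]_++(1-\omega)\,y'x\le2\omega h+(1-\omega)h\le2h.$$
By (8), $\sigma_{K\cap(-K)}(x)\le(16n+8)h$. The left-hand side is positive for $x\ne0_n$, so $h=\sigma_A(x)$, and the inclusion follows. □

Ordinary $\varepsilon$-nets were applied to polytopal approximation by Naszódi [22]. The advantage of mean $\varepsilon$-nets here is that the violation is convex in the constraint vector, so an estimate on $Q$ passes to $K$.

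**Proposition 4.2** *Let $\nu$ be a symmetric distribution on $K$, let $N\ge8C_0n$, and put $\varepsilon:=4C_0n/N$. There is $A\subset Q$ with $|A|\le N$ such that*
$$\sigma_A(x)\le1\quad\Longrightarrow\quad\int[v'x-1]_+\,d\nu(v)\le\varepsilon.$$

*Proof* Write each atom of $\nu$ as a convex combination of points of $Q$, and distribute its mass accordingly. This gives a finitely supported probability measure $\mu$ on $Q$ with barycenter $0_n$. By Jensen's inequality,
$$\int[v'x-1]_+\,d\nu(v)\le H(x):=\int[q'x-1]_+\,d\mu(q).$$
Apply Theorem 3.1, with $\varepsilon/2$, to the vectors $\mu(\{q\})\,(q,-1)\in\mathbb R^{n+1}$. It selects a set $A$ of at most $2C_0(n+1)/\varepsilon\le N$ points. If $\sigma_A(x)\le1$, the net property at $(x,1)$ gives
$$H(x)\le\frac\varepsilon2\int|q'x-1|\,d\mu(q)=\frac\varepsilon2\,\big(2H(x)+1\big).$$
As $\varepsilon\le1/2$, we conclude that $H(x)\le\varepsilon$. □

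From now on we write
$$\Gamma(n,N):=\sqrt n+200\,C_0\,n^2/N.$$

**Theorem 4.1** *For every $N\ge2n$ there is $A\subset Q$ with $|A|\le N$ and*
$$K\cap(-K)\subset\Gamma(n,N)\operatorname{conv}A.$$

*Proof* If $N<8C_0n$, then $16n+8\le24n\le\Gamma(n,N)$, and Proposition 4.1 applies.

Let $N\ge8C_0n$. The assertion is invariant under linear isomorphisms, so we may take coordinates and a distribution $\nu$ as in Proposition 2.2(iii) for $K\cap(-K)$. Let $A$ and $\varepsilon$ be given by Proposition 4.2. Suppose that $\sigma_A(x)\le1$, and put $R:=\|x\|_2$. On the support of $\nu$ we have $|v'x|\le R$, and therefore
$$(v'x)^2\le1+(R+1)\,[\,|v'x|-1\,]_+.$$
Integrating and using the symmetry of $\nu$, we get $R^2/n\le1+2\varepsilon(R+1)$. Hence
$$\sigma_{K\cap(-K)}(x)\le R\le\sqrt{n(1+2\varepsilon)}+2\varepsilon n\le\sqrt n+3\varepsilon n\le\Gamma(n,N).$$
By homogeneity, $\sigma_{K\cap(-K)}\le\Gamma(n,N)\,\sigma_A$. □

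*Remark 4.1* By polarity, Theorem 4.1 is a Helly-type theorem for widths. Every $n$-dimensional polytope has at most $N$ facet half-spaces whose intersection is, in every direction, at most $2\Gamma(n,N)$ times as wide as the polytope.

The next result is a converse to Proposition 4.2. It shows that sums of violations must enter any bound for $\lambda(N)$. A large simplex in the remaining directions prevents any selected point from receiving a large weight.

**Proposition 4.3** *Fix a norm on $\mathbb R^n$, and let $N\ge2n$ and $\lambda>\lambda(N)$. For every subspace $Y$ of codimension $m$ there are $v_1,\dots,v_N\in B_*$ such that*
$$\|x\|\le\lambda\Big(\tau+\frac2{m+1}\sum_{i=1}^N[v_i'x-\tau]_+\Big)\quad\text{for all }x\in Y,\ \tau\ge0. \tag{9}$$

*Proof* Let $f_0,\dots,f_m$ be affinely independent points of $Y^\perp$ with sum $0_n$. By continuity of barycentric coordinates, there is $L>0$ such that every convex combination of the $f_j$ with dual norm at most $2/L$ has all its coefficients at most $2/(m+1)$.

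The compact set $Q:=\bigcup_j(Lf_j+B_*)$ satisfies $B_*\subset\operatorname{conv}Q$. By (4), there are points $q_i=Lf_{j(i)}+v_i$ with $v_i\in B_*$, $i=1,\dots,N$, possibly repeated, such that $B_*\subset\lambda\operatorname{conv}\{q_1,\dots,q_N\}$.

Given $x\in Y$, choose $u\in B_*$ with $u'x=\|x\|$, and write $u/\lambda=\sum_i\omega_iq_i$ as a convex combination. Since $\lambda\ge1$, we have $\|\sum_i\omega_if_{j(i)}\|_*\le2/L$. Thus every $\omega_i$ is at most $2/(m+1)$, and
$$\frac{\|x\|}\lambda=\sum_i\omega_i\,v_i'x\le\tau+\frac2{m+1}\sum_i[v_i'x-\tau]_+.\qquad\square$$

## 5 Calmness moduli of finite subsystems and subproblems

We begin with the main result.

**Theorem 5.1** *Let $n\ge2$ and $N\ge2n$.*

(i) *Assume that $\mathcal F(\bar a,\bar b)=\{\bar x\}$ and that $\mathcal F$ is calm at $((\bar a,\bar b),\bar x)$. Then there is $D\subset T(\bar x)$ with $|D|\le N$ and $\mathcal F_D(\bar a,\bar b)=\{\bar x\}$ such that, for every norm on $\mathbb R^n$,*
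$$\operatorname{clm}\mathcal F\le\operatorname{clm}\mathcal F_D\le\Gamma(n,N)\operatorname{clm}\mathcal F.$$

(ii) *For the maximum norm, $\lambda(N)\ge n^2/(4N)$.*

(iii) *For some norm on $\mathbb R^n$, $\lambda(N)\ge\sqrt n\,\ln n/(8\ln N)$.*

*Consequently (3) holds, with $C=200\,C_0$.*

*Proof* (i) Let $Q:=\{\bar a_t,\ t\in T(\bar x)\}$ and $K:=\operatorname{conv}Q$. By Proposition 2.1, $0_n\in\operatorname{int}K$. Take $A$ from Theorem 4.1, and let $D$ contain one active index for each point of $A$. Since $0_n\in\operatorname{int}\operatorname{conv}A$, we have $\mathcal F_D(\bar a,\bar b)=\{\bar x\}$. For any norm, $\rho(Q)B_*\subset K\cap(-K)$, so
$$\rho(Q)/\Gamma(n,N)\le\rho(A)\le\rho(Q).$$
Now apply Proposition 2.1 to both systems.

(ii) Let $\lambda>\lambda(N)$ and $l:=\lceil n/2\rceil$. Apply Proposition 4.3 to the span $Y$ of the coordinate vectors $e_1,\dots,e_l$, so that $m=n-l$. Summing (9), with $\tau=0$, over the $2l$ vectors $\pm e_k$ gives
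$$2l\le\frac{2\lambda}{m+1}\sum_i\|v_i\|_1\le\frac{2\lambda N}{m+1}.$$
Hence $\lambda\ge l(m+1)/N\ge n^2/(4N)$.

(iii) Since $\lambda(N)\ge1$, we may assume $n\ge4$. We use the standard nearly orthogonal vectors given by graphs of polynomials (see [12]). By Bertrand's postulate there is a prime $p$ with $\sqrt n/2<p\le\sqrt n$. Then $n<p^4$, and $r:=\lfloor\ln N/\ln p\rfloor\ge1$ satisfies
$$\frac pr\ge\frac{\sqrt n\,\ln n}{8\ln N}.$$
It suffices to find a norm with $\lambda(N)\ge p/r$, and we may assume $r<p$.

Identify $p^2$ of the coordinates with $\mathbb F_p^2$. For each polynomial $f$ over $\mathbb F_p$ of degree at most $r$, let $u_f\in\mathbb R^n$ be the indicator vector of its graph. There are $p^{r+1}>N$ such vectors. They satisfy $u_f'u_f=p$, and $0\le u_f'u_g\le r$ for $f\ne g$.

Let $Q$ consist of all $\pm u_f$ and all $\pm e_k$, and take the norm with $B_*=\operatorname{conv}Q$. Then $\rho(Q)=1$. Any $A\subset Q$ with $|A|\le N$ omits some $u_f$. For this vector, $\sigma_A(u_f)\le r$ and $\|u_f\|=\sigma_Q(u_f)=p$. Thus $\rho(A)\le r/p$, and (4) completes the proof. □

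*Remark 5.1* The coefficient $1$ of $\sqrt n$ in (3) cannot be lowered. If $n$ is a power of $4$, then $\mathbb R^n$ has $n/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm n^{-1/2}$ (see [8]). Applied to these vectors and their opposites, the last paragraph of the proof gives $\Lambda(n,N)\ge\sqrt n$ for $N<n(n+2)$. In these dimensions, therefore, $\Lambda(n,N)=(1+o(1))\sqrt n$ whenever $N\le n^2$ and $N/n^{3/2}\to\infty$.

We now fix the norm. For $\varepsilon>0$, let $\chi(\varepsilon)$ be the infimum of those $R$ for which some symmetric distribution $\nu$ on $B_*$ satisfies
$$\int[v'x-1]_+\,d\nu(v)\le\varepsilon\quad\Longrightarrow\quad\|x\|\le R.$$
This quantity depends on the norm only, and not on any constraint system. Recall that a norm is *absolute* if it is invariant under sign changes of the coordinates.

**Theorem 5.2** *Let $n\ge2$ and $N\ge8C_0n$.*

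(i) *For every norm on $\mathbb R^n$,*
$$\frac{n}{96\,C_1N}\,\pi_1\le\lambda(N)\le2\pi_1.$$

(ii) *For every absolute norm on $\mathbb R^n$,*
$$\frac1{18}\,\chi(n/N)\le\lambda(N)\le4C_0\,\chi(n/N).$$
*The upper bound holds for all norms.*

*Proof* Let $\varepsilon:=4C_0n/N\le1/2$. In (4) we may normalize $\rho(Q)=1$, so that $B_*\subset\operatorname{conv}Q$. Proposition 4.2 then gives
$$\lambda(N)\le\chi(\varepsilon). \tag{10}$$
For $s\ge1$ we have $[v'x/s-1]_+\le[v'x-1]_+/s$, whence $\chi(\varepsilon)\le4C_0\,\chi(n/N)$. For a symmetric distribution, $\int|v'x|\,d\nu\le1+2\int[v'x-1]_+d\nu$. So Proposition 2.2(iv) gives $\chi(\varepsilon)\le(1+2\varepsilon)\pi_1\le2\pi_1$. This proves both upper bounds. For the lower bounds, let $\lambda>\lambda(N)$.

(i) Choose a finite family $(x_i)$ with $\sum_i\|x_i\|\ge\pi_1/2$ and $\sum_i|v'x_i|\le1$ for all $v\in B_*$. Apply Proposition 2.2(v) to the vectors $(x_i,\|x_i\|)\in\mathbb R^{n+1}$. This gives at most $C_1(n+1)$ nonzero vectors $y_i:=w_ix_i$ with
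$$\sum_i\|y_i\|\ge\pi_1/4,\qquad\sum_i|v'y_i|\le3/2\quad\text{for all }v\in B_*.$$
Keep the $\lfloor n/2\rfloor$ longest ones, or all of them if there are fewer. Their norms add up to at least $\pi_1/(16C_1)$, and their span $Y$ has codimension at least $n/2$. Summing (9), with $\tau=0$, over these vectors yields
$$\frac{\pi_1}{16C_1}\le\lambda\cdot\frac4n\cdot\frac{3N}2,$$
which gives the lower bound.

(ii) Split the coordinates into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The corresponding projections $P_1,P_2$ are contractions for both $\|\cdot\|$ and $\|\cdot\|_*$. Proposition 4.3, applied to the range of $P_k$, gives vectors $v_1^k,\dots,v_N^k$, with $2/(m+1)\le4/n$ in both cases.

Let $\nu$ be uniform on the list of the $4N$ vectors $\pm P_kv_i^k\in B_*$. If $\int[v'x-1]_+d\nu\le n/N$, then $\sum_{k,i}[(v_i^k)'P_kx-1]_+\le4n$. By (9) with $\tau=1$,
$$\|x\|\le\|P_1x\|+\|P_2x\|\le\lambda\Big(2+\frac4n\cdot4n\Big)=18\lambda.$$
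Hence $\chi(n/N)\le18\lambda$. □

For the $\ell_p$ norm, $\pi_1$ has order $\max\{n^{1/2},n^{1-1/p}\}$ (see [15]). This is therefore the order of $\lambda(N)$ when $N/n$ is a sufficiently large constant. For the maximum norm the whole range is explicit.

**Corollary 5.1** *For the maximum norm on $\mathbb R^n$, $n\ge2$, and all $N\ge2n$,*
$$\max\Big\{1,\frac{n^2}{4N}\Big\}\le\lambda(N)\le1+200\,C_0\,\frac{n^2}N.$$

*Proof* The lower bound comes from (4) and Theorem 5.1(ii). The uniform distribution on the vectors $\pm e_k$ shows that $\chi(\varepsilon)\le1+2n\varepsilon$. The upper bound now follows from (10) if $N\ge8C_0n$, and from Proposition 4.1 otherwise. □

We finally return to optimization problems. Under uniqueness of the optimal solution and the Slater condition (some point satisfies all nominal constraints strictly), [9, Theorem 4.1] gives
$$\operatorname{clm}\mathcal S\le\max\{1,\operatorname{clm}\vartheta\}\operatorname{clm}\mathcal L.$$
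The next result shows that a finite subproblem satisfies the same estimate, up to the factor $\Gamma(n,N)$. The nominal level is $\bar\alpha:=\bar c'\bar x$.

**Corollary 5.2** *Let $n\ge2$ and $N\ge2n$. Assume that $\mathcal S(\bar c,\bar a,\bar b)=\{\bar x\}$ and that $\mathcal L$ is calm at $((\bar c,\bar\alpha,\bar a,\bar b),\bar x)$. Then there is $D\subset T(\bar x)$ with $|D|\le N$ and $\mathcal S_D(\bar c,\bar a,\bar b)=\{\bar x\}$ such that, for every norm,*
$$\operatorname{clm}\mathcal L_D\le\Gamma(n,N)\operatorname{clm}\mathcal L.$$
*If the Slater condition also holds, then*
$$\operatorname{clm}\mathcal S_D\le\frac{\Gamma(n,N)\,(\|\bar x\|+1)\max\{1,\operatorname{clm}\vartheta\}}{d_*\big(0_n,\operatorname{bd}\operatorname{conv}\{\bar c;\ \bar a_t,\ t\in T(\bar x)\}\big)}.$$

*Proof* The mapping $\mathcal L$ is the feasible set mapping of (1) enlarged by one isolated index, which carries the constraint $c'x\le\alpha$. Apply Theorem 5.1(i) to this system, and let $D$ consist of the selected indices lying in $T$. Restoring the extra index, if it was not selected, cannot decrease $\rho$. Hence $\mathcal L_D(\bar c,\bar\alpha,\bar a,\bar b)=\{\bar x\}$, so $\bar x$ is the only optimal solution of the subproblem, and the first estimate holds.

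For the second estimate we adapt the proof of [9, Theorem 4.1]. Under the present assumptions, $\vartheta$ is finite and Lipschitz continuous near $(\bar c,\bar a,\bar b)$ by [14, Theorem 10.1]. Removing constraints cannot increase the optimal value. Thus, for nearby data,
$$\mathcal S_D(c,a,b)\subset\mathcal L_D\big(c,\vartheta(c,a,b),a,b\big).$$
If $(c,a,b)$ is at distance $\delta$ from the nominal data, the argument of $\mathcal L_D$ is at distance at most $(\max\{1,\operatorname{clm}\vartheta\}+o(1))\,\delta$ from its nominal value, as $\delta\to0$. Both nominal sets equal $\{\bar x\}$, so
$$\operatorname{clm}\mathcal S_D\le\max\{1,\operatorname{clm}\vartheta\}\operatorname{clm}\mathcal L_D.$$
The first estimate and Proposition 2.1 complete the proof. □

*Remark 5.2* These results have three limitations. The bounds in (3) do not match for superpolynomial $N$. Theorem 5.2 requires $N\ge8C_0n$, so it does not cover the Euclidean bound $\lambda(2n)=O(\sqrt n)$ stated as Conjecture 1.1 in [19]. The bound on $\operatorname{clm}\mathcal S_D$ is an upper estimate, for which no optimality is claimed.
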